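# An exact criterion for the stability of optimal values in two-stage and multistage stochastic programs with complete integer recourse

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider stochastic programs with finitely many mixed-integer recourse stages, deterministic costs, deterministic rational recourse matrices, random right-hand sides, and random technology matrices acting on bounded decisions. We assume dual feasibility, complete recourse in each stage and finite first moments, but no density. The localized optimal value is continuous at a given distribution, in the nested distance (the Wasserstein distance for two stages), if and only if it is unchanged when the continuous recourse variables are required to be strictly positive. In that case the first-stage solution sets are upper semicontinuous and complete local minimizing sets persist.

The criterion holds if the right-hand sides have stagewise conditional densities. For an arbitrary distribution it holds after all but countably many translations along an explicit line. After almost all of them, the optimal value satisfies a Hölder estimate in the nested distance of order $p$ with the best possible exponent $p/(p+1)$.

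*Keywords:* Stochastic integer programming; Multistage programs; Stability; Nested distance; Strict feasibility

## 1. Introduction

Let $\xi=(\xi_1,\dots,\xi_T)$, $T\ge1$, be a random vector with distribution $\mu$ whose components are observed one after another. We study the problem

$$\mathrm P(\mu)\qquad \min\{f(x)+Q(x,\mu):\ x\in C\},$$

where

$$Q(x,\mu)=\inf\big\{\mathbb E[g(v)+q^\top y+q'^\top y']:\ Wy+W'y'=z-Ax-Bv,\ v\in D,\ y\in\mathbb Z_+^{\bar s},\ y'\in\mathbb R_+^{s'}\ \text{a.s.}\big\}.\tag{1.1}$$

The vectors $z,v,y,y'$ consist of $T$ blocks, and $W,W',B$ are block lower triangular. The observation $\xi_\tau=(z_\tau,a_\tau)$ comprises $z_\tau\in\mathbb R^{s_\tau}$ and the $\tau$th block rows $a_\tau$ of $A$ and $B$. The infimum is taken over *policies*, i.e., Borel functions $(v,y,y')$ of $\xi$ whose $\tau$th blocks depend only on $\xi_1,\dots,\xi_\tau$. The functions $f,g$ are continuous, $C\subset\mathbb R^m$ is nonempty and closed, $D$ is nonempty and compact, and $q,q',W,W'$ are deterministic.

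The variables $v$ represent bounded decisions, such as switching states, whose effect may be random. The variables $y,y'$ may be unbounded and may be carried into later stages. For $T=1$ and without $v$ we obtain the two-stage model

$$Q(x,\mu)=\int\Phi(z-Ax)\,d\mu,\qquad \Phi(b)=\inf\{q^\top y+q'^\top y':\ Wy+W'y'=b,\ y\in\mathbb Z^{\bar s}_+,\ y'\ge0\}.\tag{1.2}$$

For (1.2), Schultz [19, Proposition 4.1] proved continuity of local optimal values and upper semicontinuity of local solution sets under weak convergence with uniformly bounded moments of some order greater than one. His key hypothesis is that $z$ has a conditional density given $A$. As he notes, it can be weakened to almost sure continuity of $\Phi$ at $z-Ax$ for the relevant $x$.

Such hypotheses do not separate stable problems from unstable ones. Take $\Phi(b)=\lceil b\rceil$ and $z=0$ in

$$\min\{x/2+\lceil z-x\rceil:\ -\tfrac12\le x\le c\}.\tag{1.3}$$

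For both $c=0$ and $c=\frac12$ the unique solution is $x=0$, and $z-x$ is then a discontinuity point of $\Phi$ with probability one. If $c=0$, a small increase of $z$ raises the value from $0$ to $\frac34$ and moves the solution to $-\frac12$. If $c=\frac12$, the problem turns out to be stable under all small Wasserstein perturbations.

Our main result, Proposition 4.1, gives the exact condition for every $T$. Suppose that (1.1) is dual feasible, that each stage has complete recourse, that $W,W'$ are rational, and that $\mu$ has a finite first moment. Restrict $x$ to a compact set. Then

> *the optimal value is continuous at $\mu$ in the nested distance if and only if it does not change when $y'\ge0$ is replaced by $y'>0$.*

Stability of the solution sets follows from this condition. We recover Schultz's theorem and extend it to $T>1$ (Corollary 4.2). Under the same basic assumptions, one monotone function of a real variable decides whether a Hölder estimate holds (Proposition 4.4). This yields stability, with sharp rates, for almost every translate of an arbitrary distribution (Corollary 4.5).

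Earlier qualitative results for discontinuous integrands give sufficient conditions; see [1] and, for epi-convergence, [7]. Claus, Krätschmer and Schultz [5] extend [19] to risk functionals and mixed-integer convex recourse. They already dispense with higher moments, but still require the discontinuity set to be null. The estimates in [18,20] use discrepancies, which do not metrize weak convergence at discrete distributions, and those in [13] use transport costs that dominate the changes of the recourse function. Tian and Royset [21] obtain convergence for general distributions by modifying the perturbed problems.

For more than two stages, the stability theorems in [9,14] concern convex problems. Multistage integer models are discussed in [17]. We know of no published necessary and sufficient stability condition for $\mathrm P(\mu)$, even for $T=1$. Conditions involving strictly feasible points are, however, classical in deterministic parametric optimization [3,6], and our criterion belongs to that tradition.

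Section 2 provides tools for transferring policies between distributions. Section 3 determines the upper and lower limits of $Q$. Section 4 contains the stability results, and Section 5 concludes.

## 2. Prerequisites

All norms are Euclidean, with matrices read as vectors. We write $\mathbf 1$ for a vector of ones and $r_{\le\tau}$ for the first $\tau$ blocks of $r$. Inequalities between vectors are componentwise. A map is *nonanticipative* if it is Borel and its $\tau$th block depends only on the first $\tau$ blocks of its argument. We abbreviate
$$w=(y,y'),\qquad w_\tau=(y_\tau,y'_\tau),\qquad \bar W=(W,W'),\qquad \bar q=(q,q').$$
The letter $K$ denotes constants that may change from line to line.

Let $\mathcal P_1$ be the set of distributions of $\xi$ with finite first moment. A pair $(\xi,\tilde\xi)$ with marginals $\mu,\nu$ is a *bicausal coupling* if, for each $\tau$ and conditionally on $(\xi_{<\tau},\tilde\xi_{<\tau})$, the distribution of $\xi_\tau$ depends only on $\xi_{<\tau}$ and that of $\tilde\xi_\tau$ only on $\tilde\xi_{<\tau}$. The *nested distance* [2,14] of order $p\in[1,\infty]$ is
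$$d_p(\mu,\nu)=\inf\big\{\|\xi-\tilde\xi\|_{L^p}:\ (\xi,\tilde\xi)\text{ is a bicausal coupling of }\mu,\nu\big\}.$$
Convergence in $\mathcal P_1$ always refers to $d_1$. For $T=1$, $d_p$ is the Wasserstein distance. In that case weak convergence with uniformly bounded moments of an order greater than one implies $d_1$-convergence [23, Theorem 6.9].

A *randomized policy* for $\mu$ is a random vector $(\xi,v,w)$ such that $\xi$ has distribution $\mu$ and, for each $\tau$, $(v,w)_{\le\tau}$ is conditionally independent of $\xi$ given $\xi_{\le\tau}$. In a bicausal coupling, $\xi_{\le\tau}$ is conditionally independent of $\tilde\xi$ given $\tilde\xi_{\le\tau}$, as one sees by composing the conditional distributions of $\tilde\xi_{\tau+1},\dots,\tilde\xi_T$. Hence every nonanticipative function of $(\xi,\tilde\xi)$ defines a randomized policy for $\nu$. The following standard fact removes the randomization.

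**Proposition 2.1.** *Let $\mu\in\mathcal P_1$, let $G$ be a Borel set, and let $h$ be a Borel function with $h(\xi,v,w)\ge-K(1+\|\xi\|)$ on $G$. If a randomized policy lies in $G$ almost surely, then some policy lies in $G$ almost surely and gives no larger expectation of $h$.*

**Proof.** The conditional distribution of $(v,w)_\tau$ given $\xi$ and $(v,w)_{<\tau}$ depends only on $\xi_{\le\tau}$ and $(v,w)_{<\tau}$. Every Euclidean probability kernel is generated by a Borel function of its argument and an independent uniform variable [10, Lemma 3.22]. Thus $(\xi,v,w)$ has the distribution of $(\xi,H(\xi,U))$, where $U=(U_1,\dots,U_T)$ is independent of $\xi$ and each $H(\cdot,u)$ is a policy. By Fubini's theorem, some value $u$ has both required properties. □

The next result repairs a residual $r$ in the constraints. Small residuals are absorbed by the continuous variables, and large ones incur a bounded extra charge. It takes the place of the Blair–Jeroslow proximity estimate [4] used in [19].

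**Proposition 2.2.** *Suppose that*
$$\{W_{\tau\tau}y_\tau+W'_{\tau\tau}y'_\tau:\ y_\tau\ge0\text{ integer},\ y'_\tau\ge0\}=\mathbb R^{s_\tau},\qquad\tau=1,\dots,T.\tag{2.1}$$
*There is $\kappa\ge1$ with the following property. For every $\varepsilon=(\varepsilon_1,\dots,\varepsilon_T)\ge0$ there is a nonanticipative map $\rho_\varepsilon(r)=(\eta,\eta')$ such that*
$$\bar W\rho_\varepsilon(r)=r,\qquad \eta\in\mathbb Z_+^{\bar s},\qquad \eta'_\tau\ge-\varepsilon_\tau\mathbf 1\ \ (\tau=1,\dots,T),\qquad \|\rho_\varepsilon(r)\|\le\kappa\big(\|r\|+\chi_\varepsilon(r)\big).$$
*Here $\chi_\varepsilon(r)=0$ if $\kappa\|r_{\le\tau}\|\le\varepsilon_\tau$ for all $\tau$, and $\chi_\varepsilon(r)=1$ otherwise.*

**Proof.** Fix $\tau$. By (2.1), countably many translates of the range of $W'_{\tau\tau}$ cover $\mathbb R^{s_\tau}$. So $W'_{\tau\tau}$ has a right inverse $R_\tau$. Choose $\alpha$ with $\alpha\mathbf 1+R_\tau\theta\ge0$ for all $\theta\in[0,1]^{s_\tau}$. By (2.1), fix nonnegative mixed-integer solutions $w^{i,+}$ and $w^{i,-}$ for the $i$th unit vector and its negative.

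Given $b\in\mathbb R^{s_\tau}$, write $b-\alpha W'_{\tau\tau}\mathbf 1=k+\theta$ with $k$ integer and $\theta\in[0,1)^{s_\tau}$. Then
$$S_\tau(b)=\sum_i\big((k_i)_+w^{i,+}+(-k_i)_+w^{i,-}\big)+(0,\alpha\mathbf 1+R_\tau\theta)$$
is a nonnegative mixed-integer solution for the right-hand side $b$. It is Borel in $b$, and $\|S_\tau(b)\|\le K(1+\|b\|)$.

Now define recursively $b_\tau=r_\tau-\sum_{\sigma<\tau}(W_{\tau\sigma}\eta_\sigma+W'_{\tau\sigma}\eta'_\sigma)$ and
$$(\eta_\tau,\eta'_\tau)=\begin{cases}(0,R_\tau b_\tau)&\text{if }R_\tau b_\tau\ge-\varepsilon_\tau\mathbf 1,\\ S_\tau(b_\tau)&\text{otherwise.}\end{cases}$$
Only the norm estimate needs proof. Induction gives $\|\rho_\varepsilon(r)\|\le K(1+\|r\|)$ with $K$ independent of $\varepsilon$. If the first alternative was used before stage $\tau$, then $R_\tau b_\tau$ is a fixed linear function of $r_{\le\tau}$. Hence, for $\kappa$ large enough, $\chi_\varepsilon(r)=0$ implies that the first alternative is used throughout and that $\|\rho_\varepsilon(r)\|\le\kappa\|r\|$. □

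We also need to raise variables without violating the equations. For a vector $c\ge0$ with integer $y$-part, put $\Gamma(c)=c+\rho_0(-\bar Wc)$. This map is nonanticipative, its $y$-part is integer, and
$$\Gamma(c)\ge c,\qquad \bar W\Gamma(c)=0,\qquad \|\Gamma(c)\|\le K\big(\|c\|+1_{\{c\ne0\}}\big).\tag{2.2}$$
In particular, $\mathbb E\|\Gamma(c^k)\|\to0$ if the random vectors $c^k$ have an integrable majorant and almost surely vanish for large $k$.

Finally, we record a consequence of Lusin's theorem.

**Proposition 2.3.** *Let the Euclidean random vectors $Z_k,\tilde Z_k$, $k\in\mathbb N$, all have the same distribution, and let $\tilde Z_k-Z_k\to0$ in probability. Then $h(\tilde Z_k)-h(Z_k)\to0$ in probability for every Borel map $h$ into a separable normed space.*

**Proof.** For each $\delta>0$, the map $h$ is uniformly continuous on a compact set that contains both $Z_k$ and $\tilde Z_k$ with probability at least $1-\delta$, for every $k$. □

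## 3. Continuity of the expected recourse function

We use the following assumptions.

**(A1)** There is $u$ with $\bar W^\top u\le\bar q$.

**(A2)** Condition (2.1) holds.

**(A3)** $\mu\in\mathcal P_1$.

**(A4)** Either $\bar W$ is rational, or there is $u$ with $\bar W^\top u<\bar q$.

For $T=1$ all four follow from the standing assumptions of [19].

For $t\in\mathbb R$, let $Q(x,\mu,t)$ be the infimum (1.1) with $y'\ge0$ replaced by $y'\ge t\mathbf 1$. We call $t$ the *margin*. The bounds on $w$ then read $w\ge\ell_t:=(0,t\mathbf 1)$. Let $Q^\circ(x,\mu)$ be the infimum (1.1) with $y'\ge0$ replaced by $y'>0$.

With $\hat q=\bar q-\bar W^\top u\ge0$, every solution of the equations satisfies
$$\bar q^\top w=u^\top(z-Ax-Bv)+\hat q^\top w.\tag{3.1}$$
So feasible costs are at least $-K(1+\|\xi\|)$, uniformly for bounded $(x,t)$. By Proposition 2.1, randomized policies may therefore be admitted in all our infima. For fixed $v\in D$, the policy $w=\ell_t+\rho_0(z-Ax-Bv-\bar W\ell_t)$ costs at most $K(1+\|\xi\|)$. Thus, under (A1)–(A3), $Q(\cdot,\mu,\cdot)$ is bounded on bounded sets. It is nondecreasing in $t$.

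For $T=1$, the identity (1.2) holds because nearly optimal Borel selections exist: $y$ ranges over a countable set and $y'$ may be taken basic.

Put $e=W'\mathbf 1$, and let $\mu^t$ be the distribution of $(z-te,A,B)$. Replacing $y'$ by $y'-t\mathbf 1$ shows that
$$Q(x,\mu^t,t')=Q(x,\mu,t+t')-t\,q'^\top\mathbf 1.\quad\text{Moreover,}\quad d_p(\mu,\mu^t)\le|t|\,\|e\|.\tag{3.2}$$

The first result compares an arbitrary perturbation with a change of margin.

**Proposition 3.1.** *Assume* (A1), (A2), *and let $X\subset\mathbb R^m$ be bounded. There is $L$ such that, for all $\mu,\nu\in\mathcal P_1$, all their bicausal couplings, all $x,\tilde x\in X$, $t\in\mathbb R$ and $\varepsilon\ge0$,*
$$Q(\tilde x,\nu,t)\le Q(x,\mu,t+\varepsilon)+L\,\mathbb E\Delta+L\,\mathbb P(L\Delta>\varepsilon),\tag{3.3}$$
*where $\Delta=\|\xi-\tilde\xi\|+\|\xi\|\,\|x-\tilde x\|$.*

**Proof.** Take a feasible policy $(v,w)$ for $(x,\mu)$ with margin $t+\varepsilon$, and evaluate it at $\xi$. The residual
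$$r=(\tilde z-\tilde A\tilde x-\tilde Bv)-(z-Ax-Bv)$$
is a nonanticipative function of $(\xi,\tilde\xi)$. Since $X$ and $D$ are bounded, $\|r\|\le K\Delta$ for some $K\ge1$. By Proposition 2.2, $(v,\,w+\rho_{(\varepsilon,\dots,\varepsilon)}(r))$ is a feasible randomized policy for $(\tilde x,\nu)$ with margin $t$. Its additional cost is at most $\|\bar q\|\kappa\big(K\Delta+1_{\{\kappa K\Delta>\varepsilon\}}\big)$. Take $L=\kappa K\max\{1,\|\bar q\|\}$. □

We apply (3.3) in both directions with $x=\tilde x$ and use Markov's inequality. For $x\in X$, $\varepsilon>0$ and $d_p(\mu,\nu)\le\delta$, this gives
$$Q(x,\mu,-\varepsilon)-R\le Q(x,\nu)\le Q(x,\mu,\varepsilon)+R,\qquad R=L\delta+L(L\delta/\varepsilon)^p.\tag{3.4}$$
For $p=\infty$ and $\varepsilon>L\delta$, the same holds with $R=L\delta$.

It remains to identify the one-sided limits in $t$.

**Proposition 3.2.** *Assume* (A1)–(A3). *Then $Q(x,\mu,0+)=Q^\circ(x,\mu)$ for all $x$.*

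**Proof.** Clearly $Q(x,\mu,t)\ge Q^\circ(x,\mu)$ for $t>0$. Conversely, let $(v,w)$ be a feasible policy with $y'>0$ almost surely. The vectors $c^k=(0,(k^{-1}\mathbf 1-y')_+)$ are uniformly bounded and almost surely vanish for large $k$. By (2.2), $(v,w+\Gamma(c^k))$ is feasible with margin $1/k$, and its expected additional cost tends to zero. □

The limit from the left is harder, because nearly optimal policies may be unbounded along directions of zero cost. We remove these directions stage by stage, in a lattice version of a projection argument from convex stochastic programming [12].

**Proposition 3.3.** *Assume* (A1)–(A4). *Then $Q(\cdot,\mu,\cdot)$ is lower semicontinuous on $\mathbb R^m\times\mathbb R$.*

**Proof.** Suppose first that $\bar W$ is rational. Apply the strict complementarity theorem [8] to $\min\{\bar q^\top n:\bar Wn=0,\ n\ge0\}$ and its dual. It yields $u$ as in (A1) and $n^0\ge0$ with $\bar Wn^0=0$ such that
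$$J:=\{j:\hat q_j=0\}=\{j:n^0_j>0\}.$$
The subspace $N=\{n:\bar Wn=0,\ n_j=0\text{ for }j\notin J\}$ is rational, so $n^0$ may be taken integer. In the other case of (A4), choose $u$ with $\hat q>0$ and put $J=\emptyset$, $N=\{0\}$, $n^0=0$. In both cases $\bar q^\top n=0$ on $N$.

*Step 1: Reduction modulo $N$.* Let $N_\tau=\{n\in N:n_{<\tau}=0\}$ and $E_\tau=\{n_\tau:n\in N_\tau\}$, and let $\Pi_\tau$ be the orthogonal projection onto $E_\tau$. Fix integer vectors $n^{\tau,i}\in N_\tau$ whose $\tau$th blocks form a basis of $E_\tau$.

Given $w$, do the following for $\tau=1,\dots,T$ in turn: write $\Pi_\tau w_\tau=\sum_i\alpha_in^{\tau,i}_\tau$ and replace $w$ by $w-\sum_i\lfloor\alpha_i\rfloor n^{\tau,i}$. Call the result $\Theta(w)$. The map $\Theta$ is nonanticipative, $\Theta(w)-w$ is an integer vector in $N$, and each $\Pi_\tau\Theta(w)_\tau$ is bounded independently of $w$.

The linear map $w\mapsto(\bar Ww,\ w_{J^c},\ \Pi_1w_1,\dots,\Pi_Tw_T)$ is injective. Indeed, a nonzero element of its kernel would lie in $N$, and its first nonzero block would lie in $E_\tau$ and be annihilated by $\Pi_\tau$. Consequently,
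$$\|\Theta(w)\|\le K\big(1+\|\bar Ww\|+\|w_{J^c}\|\big).\tag{3.5}$$

*Step 2: Passage to the limit.* Let $(x_k,t_k)\to(x,t)$. After passing to a subsequence, choose feasible policies $(v^k,w^k)$ whose expected costs tend to $\Lambda=\liminf_k Q(x_k,\mu,t_k)$. Since $w^k\ge\ell_{t_k}$ and $\hat q_j>0$ off $J$, (3.1) shows that $\mathbb E\|w^k_{J^c}\|$ is bounded. By (3.5), $\hat w^k=\Theta(w^k)$ is bounded in $L^1$. It has the same cost as $w^k$ and satisfies all constraints except possibly the lower bounds on $J$.

By tightness, a subsequence of $(\xi,v^k,\hat w^k)$ converges in distribution to some $(\xi,v,w)$, with $w$ integrable. The constraints are closed. So the limit satisfies those for $(x,t)$, again except possibly the lower bounds on $J$.

By (3.1), for large $K$ the continuous function $g(v)+\bar q^\top w+K(1+\|\xi\|)$ is almost surely nonnegative along the sequence. The distribution of $\xi$ is fixed, so the portmanteau theorem gives $\mathbb E[g(v)+\bar q^\top w]\le\Lambda$.

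We check, by a standard argument (cf. [2]), that the limit is a randomized policy. For bounded continuous $\alpha$ and bounded Borel $\beta$,
$$\mathbb E\Big[\alpha\big((v^k,\hat w^k)_{\le\tau}\big)\big(\beta(\xi)-\mathbb E[\beta(\xi)\mid\xi_{\le\tau}]\big)\Big]=0.$$
The second factor is a fixed function of $\xi$ and can be approximated in $L^1(\mu)$ by bounded continuous functions. Hence the identity passes to the limit, where it expresses the required conditional independence.

*Step 3: Restoring the bounds.* For $k\in\mathbb N$ put $c^k=\lceil(\ell_t-w-kn^0)_+\rceil$, componentwise. These vectors vanish off $J$ and are dominated by $K(1+\|w\|)$. They vanish altogether for large $k$, since $n^0>0$ on $J$. By (2.2), $(v,\,w+kn^0+\Gamma(c^k))$ is a feasible randomized policy for $(x,\mu)$ with margin $t$. Its expected cost tends to $\mathbb E[g(v)+\bar q^\top w]$. Thus $Q(x,\mu,t)\le\Lambda$. □

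**Corollary 3.4.** *Assume* (A1)–(A3). *Then*
$$\limsup_{(\tilde x,\nu)\to(x,\mu)}Q(\tilde x,\nu)=Q^\circ(x,\mu),\qquad \liminf_{(\tilde x,\nu)\to(x,\mu)}Q(\tilde x,\nu)=Q(x,\mu,0-).$$
*If* (A4) *also holds, then $Q$ is lower semicontinuous on $\mathbb R^m\times\mathcal P_1$, and it is continuous at $(x,\mu)$ if and only if $Q^\circ(x,\mu)=Q(x,\mu)$.*

**Proof.** Along any sequence $(\tilde x_k,\nu_k)\to(x,\mu)$, the couplings can be chosen so that $\mathbb E\Delta\to0$ in (3.3), for either order of the two arguments. So all limit points of $Q(\tilde x_k,\nu_k)$ lie between $Q(x,\mu,-\varepsilon)$ and $Q(x,\mu,\varepsilon)$, for every $\varepsilon>0$. By (3.2), the bounds $Q(x,\mu,0\pm)$ are attained along $(x,\mu^t)$ as $t\to0\pm$. Now use Propositions 3.2 and 3.3. □

We turn to conditional densities. For $T>1$ there is a new difficulty: translating $z_1$ changes the conditional distribution of all later data, and this dependence is merely measurable. We therefore translate each stage by much more than the preceding one.

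**Proposition 3.5.** *Assume* (A1)–(A3). *Suppose that, for each $\tau$, the conditional distribution of $z_\tau$ given $\zeta_\tau:=(\xi_{<\tau},a_\tau)$ is almost surely absolutely continuous with respect to Lebesgue measure on $\mathbb R^{s_\tau}$. Then, for every bounded $X$,*
$$\lim_{t\downarrow0}\ \sup_{x\in X}\big(Q(x,\mu,t)-Q(x,\mu,-t)\big)=0.$$
*In particular, $Q$ is continuous at every point of $\mathbb R^m\times\{\mu\}$.*

**Proof.** *Step 1: Couplings.* Put $e_\tau=W'_{\tau\tau}\mathbf 1$ and $t_{0,k}=0$. We construct bicausal couplings $(\xi^k,\tilde\xi^k)$ of $\mu$ with itself and positive numbers $t_{\tau,k}\to0$ such that, for each $\tau$, as $k\to\infty$,
$$\mathbb P\big(\tilde z^k_\tau-z^k_\tau=t_{\tau,k}e_\tau\big)\to1,\qquad \frac{\|\tilde\zeta^k_\tau-\zeta^k_\tau\|+t_{\tau-1,k}}{t_{\tau,k}}\to0\ \text{ in probability.}\tag{3.6}$$

Suppose that the stages before $\tau$ have been constructed. Then $\tilde\xi^k_{<\tau}-\xi^k_{<\tau}\to0$ in probability. Represent the conditional distribution of $a_\tau$ given $\xi_{<\tau}$ as that of $H(\xi_{<\tau},U)$, with $H$ Borel and $U$ a new independent uniform variable. Set
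$$a^k_\tau=H(\xi^k_{<\tau},U),\qquad \tilde a^k_\tau=H(\tilde\xi^k_{<\tau},U).$$
By Proposition 2.3, $\tilde\zeta^k_\tau-\zeta^k_\tau\to0$ in probability. Choose $t_{\tau,k}\to0$ slowly enough for the second part of (3.6) to hold.

Let $\pi(\zeta,\cdot)$ be a jointly Borel conditional density of $z_\tau$. Then $\zeta\mapsto\pi(\zeta,\cdot)$ is Borel as a map into $L^1(\mathbb R^{s_\tau})$, and
$$\begin{aligned}\|\pi(\tilde\zeta^k_\tau,\cdot+t_{\tau,k}e_\tau)-\pi(\zeta^k_\tau,\cdot)\|_{L^1}\le{}&\|\pi(\tilde\zeta^k_\tau,\cdot)-\pi(\zeta^k_\tau,\cdot)\|_{L^1}\\&+\|\pi(\zeta^k_\tau,\cdot+t_{\tau,k}e_\tau)-\pi(\zeta^k_\tau,\cdot)\|_{L^1}.\end{aligned}$$
The first term on the right tends to zero in probability by Proposition 2.3. So does the second, because translation is continuous in $L^1$ and the distribution of $\zeta^k_\tau$ does not depend on $k$.

Conditionally on everything constructed so far, draw $(z^k_\tau,\ \tilde z^k_\tau-t_{\tau,k}e_\tau)$ from the maximal coupling of the densities $\pi(\zeta^k_\tau,\cdot)$ and $\pi(\tilde\zeta^k_\tau,\cdot+t_{\tau,k}e_\tau)$. Its two components differ with conditional probability equal to half the $L^1$ distance of these densities. This gives the first part of (3.6). Given the joint past, $\xi^k_\tau$ and $\tilde\xi^k_\tau$ have the conditional distributions prescribed by $\mu$, so the coupling is bicausal.

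This completes the induction. Both marginals equal $\mu$, so uniform integrability also gives $\mathbb E\|\xi^k-\tilde\xi^k\|\to0$.

*Step 2: Gaining a margin.* We suppress the index $k$. Let $\lambda\in\mathbb R^{s'}$ have blocks $t_\tau\mathbf 1$, and put $\varepsilon_\tau=t_\tau/2$ and $\theta=\frac14\min_{1\le\tau\le T} t_\tau$. Take $x\in X$ and a feasible policy $(v,w)$ with margin $-\theta$, evaluated at $\xi$. Define
$$r=(\tilde z-\tilde Ax-\tilde Bv)-(z-Ax-Bv)-W'\lambda .$$
Then $(v,\ w+(0,\lambda)+\rho_\varepsilon(r))$ is a feasible randomized policy for the data $\tilde\xi$. It has margin $\theta$, because $-\theta+t_\tau-t_\tau/2\ge\theta$.

On the event where all the equalities in (3.6) hold,
$$\|r_{\le\tau}\|\le K\Big(\|\tilde\zeta_\tau-\zeta_\tau\|+\sum_{\sigma<\tau}t_\sigma\Big),$$
with $K$ independent of $x\in X$ and of the policy. By (3.6), therefore, $\mathbb E\chi_\varepsilon(r)\to0$ uniformly in $x$ and the policy. Also $\mathbb E\|r\|\le K(\mathbb E\|\xi-\tilde\xi\|+\|\lambda\|)\to0$. By Proposition 2.2, the expected additional cost tends to zero uniformly.

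Thus $\sup_{x\in X}(Q(x,\mu,\theta_k)-Q(x,\mu,-\theta_k))\to0$. Monotonicity in $t$ gives the first assertion, and Proposition 3.2 and Corollary 3.4 give the second. □

## 4. Stability

Fix a bounded open set $V\subset\mathbb R^m$ with $X:=C\cap\operatorname{cl}V\ne\emptyset$. Define
$$\varphi_V(\mu,t)=\inf_{x\in X}\{f(x)+Q(x,\mu,t)\},\qquad \varphi_V^\circ(\mu)=\inf_{x\in X}\{f(x)+Q^\circ(x,\mu)\}.$$
Write $\varphi_V(\mu)=\varphi_V(\mu,0)$, and let $\psi_V(\mu)$ be the set of minimizers of $f+Q(\cdot,\mu)$ on $X$. Following Robinson [15], $\psi_V(\mu)$ is called a *complete local minimizing set* (CLM set) with respect to $V$ if it is nonempty and contained in $V$. If $C$ is compact, the choice $V\supset C$ gives the global problem.

The following is our main result.

**Proposition 4.1.** *Assume* (A1)–(A3).

(i) *We have*
$$\limsup_{\nu\to\mu}\varphi_V(\nu)=\varphi_V(\mu,0+)=\varphi^\circ_V(\mu),\qquad \liminf_{\nu\to\mu}\varphi_V(\nu)=\varphi_V(\mu,0-).$$

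*Assume in addition* (A4).

(ii) *The sets $\psi_V(\nu)$, $\nu\in\mathcal P_1$, are nonempty and compact, $\varphi_V$ is lower semicontinuous, and the following are equivalent:*

- (a) *$\varphi_V:\mathcal P_1\to\mathbb R$ is continuous at $\mu$;*
- (b) *$\varphi_V^\circ(\mu)=\varphi_V(\mu)$;*
- (c) *$\varphi_V(\mu^t)\to\varphi_V(\mu)$ as $t\downarrow0$.*

(iii) *If these conditions hold, then $\psi_V$ is Berge upper semicontinuous at $\mu$: every open set containing $\psi_V(\mu)$ contains $\psi_V(\nu)$ for all $\nu$ near $\mu$. If, moreover, $\psi_V(\mu)$ is a CLM set with respect to $V$, then so is $\psi_V(\nu)$ for all $\nu$ near $\mu$.*

**Proof.** Add $f$ in (3.4) and take infima over $X$. This shows that, as $\nu\to\mu$, all limit points of $\varphi_V(\nu)$ lie in $[\varphi_V(\mu,0-),\varphi_V(\mu,0+)]$. By (3.2), both endpoints are attained along $\nu=\mu^t$. By monotonicity and Proposition 3.2,
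$$\varphi_V(\mu,0+)=\inf_{t>0}\inf_{x\in X}\{f(x)+Q(x,\mu,t)\}=\inf_{x\in X}\{f(x)+Q(x,\mu,0+)\}=\varphi_V^\circ(\mu).$$
This proves (i).

Under (A4), Corollary 3.4 and the compactness of $X$ show that the solution sets are nonempty and compact and that $\varphi_V$ is lower semicontinuous. By (i) and (3.2), each of (a), (b), (c) is then equivalent to $\varphi_V(\mu,0+)=\varphi_V(\mu)$.

For (iii), let $G\supset\psi_V(\mu)$ be open, and suppose that $\nu_k\to\mu$ and $x_k\in\psi_V(\nu_k)\setminus G$. A subsequence converges to some $\bar x\in X\setminus G$. By Corollary 3.4 and (a),
$$f(\bar x)+Q(\bar x,\mu)\le\lim_k\varphi_V(\nu_k)=\varphi_V(\mu).$$
So $\bar x\in\psi_V(\mu)$, a contradiction. The choice $G=V$ gives the CLM property. □

In (1.3) we have $Q^\circ(x,\mu)=\lfloor-x\rfloor+1$. The strict problem has value $0$ for $c=\frac12$ and value $\frac34$ for $c=0$. Thus (b) distinguishes the two cases.

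**Corollary 4.2.** *Under the assumptions of Proposition 3.5, $\varphi_V$ is continuous at $\mu$, even if $\bar W$ is irrational. If* (A4) *also holds, so do all conclusions of Proposition* 4.1(iii).

**Proof.** Proposition 3.5 gives $\varphi_V(\mu,0-)=\varphi_V(\mu,0+)$. □

For $T=1$ this contains [19, Proposition 4.1].

Condition (b) is not necessary for upper semicontinuity of $\psi_V$ in each individual problem, since $X$ may be a single point. Under a mild proviso it becomes necessary when the first-stage cost is allowed to vary.

**Proposition 4.3.** *Assume* (A1)–(A4), *and let $Q^\circ(x_0,\mu)=Q(x_0,\mu)$ for at least one $x_0\in X$. Then $\psi_V$ is Berge upper semicontinuous at $\mu$ for every continuous $f$ if and only if* (b) *holds for every continuous $f$.*

**Proof.** Sufficiency is Proposition 4.1(iii). Suppose that $\varphi_V^\circ(\mu)-\varphi_V(\mu)=4\beta>0$ for some first-stage cost, and let $x_1$ be a corresponding minimizer. By continuity of that cost, $Q^\circ(\cdot,\mu)\ge Q(x_1,\mu)+3\beta$ near $x_1$ in $X$. In particular, $x_1\ne x_0$.

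On a metric space, a continuous function can be inserted between an upper semicontinuous function and a lower semicontinuous majorant [22]. So there is a continuous $h\le Q(\cdot,\mu)$ on $X$ with equality at $x_0$ and $x_1$. Extend $h$ continuously to $\mathbb R^m$ and take
$$f(x)=-h(x)+\beta\,\|x-x_1\|/\|x_0-x_1\|.$$
For this cost, $\psi_V(\mu)=\{x_1\}$ and $\varphi_V(\mu,0+)=\varphi_V^\circ(\mu)\le\beta$. On the other hand, for all $t>0$,
$$f+Q(\cdot,\mu,t)\ge f+Q^\circ(\cdot,\mu)\ge2\beta$$
on a fixed neighbourhood of $x_1$ in $X$. By (3.2), $\psi_V(\mu^t)$ avoids this neighbourhood for small $t>0$. □

We now turn to rates. Schultz [19, Example 3.10] showed that no Hölder estimate in the Wasserstein distance holds in general. To determine when one does hold, put
$$\omega(\varepsilon)=\max\{\varphi_V(\mu,\varepsilon)-\varphi_V(\mu),\ \varphi_V(\mu)-\varphi_V(\mu,-\varepsilon)\},$$
$$M_p(\delta)=\sup\{|\varphi_V(\nu)-\varphi_V(\mu)|:\ \nu\in\mathcal P_1,\ d_p(\mu,\nu)\le\delta\}.$$

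**Proposition 4.4.** *Assume* (A1)–(A3). *There is $L$, independent of $\mu$, such that for all $\delta,\varepsilon>0$ and $1\le p<\infty$,*
$$\omega(\delta/L)-\delta\le M_\infty(\delta)\le\omega(2L\delta)+L\delta,\tag{4.1}$$
$$M_\infty(\delta)\le M_p(\delta)\le\omega(\varepsilon)+L\delta+L(L\delta/\varepsilon)^p.\tag{4.2}$$
*For $0<\gamma\le1$, therefore, $M_\infty(\delta)=O(\delta^\gamma)$ as $\delta\downarrow0$ if and only if $\omega(\varepsilon)=O(\varepsilon^\gamma)$ as $\varepsilon\downarrow0$. In that case*
$$M_p(\delta)=O\big(\delta^{\gamma p/(\gamma+p)}\big).\tag{4.3}$$
*For each $p$, a Hölder estimate for $M_p$ with some positive exponent holds if and only if one holds for $\omega$.*

**Proof.** Enlarge the constant in (3.4) so that $L\ge\max\{1,\|e\|,|q'^\top\mathbf 1|\}$. The upper bounds follow from (3.4) by taking infima over $X$. The lower bound in (4.1) follows from (3.2) with $t=\pm\delta/L$, and the one in (4.2) from $d_p\le d_\infty$. To obtain (4.3), choose $\varepsilon=\delta^{p/(\gamma+p)}$. The last assertion follows from (4.3) and the two lower bounds. □

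Since $\varphi_V(\mu,\cdot)$ is monotone, instability is exceptional for every distribution.

**Corollary 4.5.** *Assume* (A1)–(A3).

(i) *For all but countably many $t$, $\varphi_V$ is continuous at $\mu^t$. Under* (A4), *Proposition* 4.1(iii) *applies at these $\mu^t$.*

(ii) *Let $0<\gamma\le1$. For all $t$ outside a set of $\gamma$-dimensional Hausdorff measure zero, (4.3) holds at $\mu^t$ for every $p<\infty$. In particular, the exponent $p/(p+1)$ holds for Lebesgue-almost every $t$, and some Hölder estimate holds outside a set of Hausdorff dimension zero.*

**Proof.** By (3.2) and Proposition 4.1(i), $\varphi_V$ is continuous at $\mu^t$ whenever the nondecreasing function $\varphi_V(\mu,\cdot)$ is continuous at $t$. This proves (i).

Let $\beta$ be the Lebesgue–Stieltjes measure of this function. By (3.2), the modulus $\omega(\varepsilon)$ belonging to $\mu^t$ is at most $\beta([t-\varepsilon,t+\varepsilon])$. For any Radon measure $\beta$ on $\mathbb R$, the set of $t$ with
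$$\limsup_{\varepsilon\downarrow0}\varepsilon^{-\gamma}\beta([t-\varepsilon,t+\varepsilon])=\infty$$
has $\gamma$-dimensional Hausdorff measure zero [11, Theorem 6.9]. Now apply Proposition 4.4. □

The next condition needs no translation and applies to discrete distributions as well. It asks for a first-stage direction that creates slack in all scenarios.

**Corollary 4.6.** *Assume* (A1)–(A4), *let $f$ be locally Lipschitz, and let $\psi_V(\mu)\subset V$. Suppose there are $\hat x\in\mathbb R^m$ with $C+\theta\hat x\subset C$ for all $\theta\ge0$, and an integrable nonanticipative $\lambda(\xi)\ge\mathbf 1$ with $W'\lambda=-A\hat x$ almost surely. Then* (b) *holds, and $M_p(\delta)=O(\delta^{p/(p+1)})$ for every $p<\infty$.*

**Proof.** Adding $\theta\lambda$ to $y'$ gives
$$Q(x+\theta\hat x,\mu,t+\theta)\le Q(x,\mu,t)+\theta\,\mathbb E[q'^\top\lambda].$$
With $t=0$ and $x\in\psi_V(\mu)$, this yields $\varphi_V(\mu,\theta)\le\varphi_V(\mu)+K\theta$ for small $\theta>0$.

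Next let $x_\theta$ attain $\varphi_V(\mu,-\theta)$. By Proposition 3.3, these points exist, and all their cluster points as $\theta\downarrow0$ lie in $\psi_V(\mu)\subset V$. So $x_\theta+\theta\hat x\in X$ for small $\theta$. Taking $t=-\theta$ gives $\varphi_V(\mu)\le\varphi_V(\mu,-\theta)+K\theta$. Hence $\omega(\theta)=O(\theta)$, and Propositions 4.1 and 4.4 apply. □

Finally, we show that the exponents and the size of the exceptional sets are optimal.

**Example 4.7.** Let $T=1$, $C=\{0\}$, $f=0$ and $\Phi(b)=\lceil b\rceil$. This corresponds to the constraint $y_1-y_2-y'=b$ with cost $y_1-y_2$, so $\mu^t$ is the distribution of $z+t$. For $\nu$ supported in $(-1,1)$ we have $\varphi_V(\nu)=\nu((0,1))$.

Given $0<\gamma\le1$, choose $\mu$ with compact support $S\subset[-\frac14,\frac14]$ such that
$$c_1\varepsilon^\gamma\le\mu([z-\varepsilon,z+\varepsilon])\le c_2\varepsilon^\gamma\qquad(z\in S,\ 0<\varepsilon<\tfrac14),$$
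with $c_1,c_2>0$. One may take a uniform distribution for $\gamma=1$ and a self-similar Cantor measure for $\gamma<1$. The set $S$ has positive $\gamma$-dimensional Hausdorff measure.

Let $t\in-S$. At $\mu^t$ we have $\omega(\varepsilon)\le c_2\varepsilon^\gamma$. One of the intervals $[-\varepsilon,0]$ and $(0,\varepsilon]$ has $\mu^t$-mass at least $\alpha=c_1\varepsilon^\gamma/2$. Move mass $\alpha$ from that interval across the origin by the distance $2\varepsilon$. The optimal value changes by $\alpha$, while the perturbation has $d_p$-size at most $2\varepsilon\alpha^{1/p}$. Hence, at every such $\mu^t$,
$$M_p(\delta)\ge c\,\delta^{\gamma p/(\gamma+p)}\qquad\text{for small }\delta,$$
with some $c>0$.

Thus the exponent in (4.3) cannot be increased. For $\gamma=1$, no exponent above $p/(p+1)$ holds at any $t$ in a whole interval. For $\gamma'>\gamma$, the exceptional set in Corollary 4.5(ii) for the parameter $\gamma'$ contains $-S$, so its dimension can be arbitrarily close to $\gamma'$.

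## 5. Conclusions

Under dual feasibility, stagewise complete recourse and finite first moments, the stability of the localized optimal value of $\mathrm P(\mu)$ is decided by the monotone function $t\mapsto\varphi_V(\mu,t)$. Its one-sided limits at zero are the extreme limits of the perturbed optimal values (Proposition 4.1). Its modulus of continuity determines whether a Hölder estimate holds (Proposition 4.4).

For rational recourse matrices, or under strict dual feasibility, continuity of the value is equivalent to strict positivity of $y'$ being free of cost, and it implies stability of the first-stage solution sets. Conditional densities (Corollary 4.2), a generic translation (Corollary 4.5) and a first-stage direction that creates slack (Corollary 4.6) each ensure this condition. The exponents do not depend on the number of stages, although the constants may.

The proofs use that costs and recourse matrices are deterministic and that random matrices multiply only bounded decisions. Models without these properties are not covered.
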